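# Instance-optimal quantile regression with grouped variables using Huber approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a linear conditional quantile can be estimated when the predictors form groups of arbitrary sizes and the check loss is replaced by a Huber approximation. The error bound of Sherwood and Li (2022) is first sharpened under its own conditions, and the admissible Huber parameter is raised from at most the square of the error to its square root. Sparsity is then dropped as an assumption. For well-conditioned designs, one convex estimator attains an explicit rate at every coefficient vector, and a matching local lower bound holds at every coefficient vector. The estimator is therefore minimax simultaneously over exactly and approximately sparse classes. The square-root limit on the Huber parameter cannot be improved by any equally smooth convex approximation. A sequence of corrected Huber fits avoids it and keeps the optimal rate with a constant Huber parameter.

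**Keywords:** quantile regression; group lasso; Huber regression; minimax adaptation

## 1 Introduction

We study estimation of a linear conditional quantile from $n$ observations when the predictors are divided into $G$ known groups, labelled so that their sizes satisfy $d_1\le\dots\le d_G$. Our interest is in the best possible error, and in how much the check loss can be smoothed before that error is lost.

Sherwood and Li (2022) combined the group lasso with a Huber approximation that has parameter $\gamma$. If $q$ groups of total size $d^*$ are active, their Theorem 2 bounds the $\ell_2$ error by

$$
\delta_{\rm SL}\asymp\sqrt{\frac{d^*}{n}\Big(1+\frac{\log G}{d_1}\Big)},\qquad\text{provided that}\quad \gamma\lesssim \frac{\delta_{\rm SL}^2}{\sqrt{d^*}}. \tag{1}
$$

Kato (2011), extending Belloni and Chernozhukov (2011), had obtained this rate for the check loss and allowed an approximation error that is small in supremum norm. Dedieu (2019) gave a squared error of order $[d^\dagger+q\log(G/q)]/n$, where $d^\dagger$ is the total size of the $q$ largest groups and the tuning depends on $q$. For least squares, Huang and Zhang (2010) obtained $(d^*+q\log G)/n$, and Lounici et al (2011) proved a lower bound for groups of equal size. Sorted penalties adapt to unknown sparsity under squared loss (Bogdan et al, 2015; Bellec et al, 2018; Brzyski et al, 2019) and under Lipschitz losses (Alquier et al, 2019).

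Up to an additive constant, the Huber approximation is the check loss convolved with a uniform kernel. Fernandes et al (2021) showed that such smoothing has second order bias. For the lasso, Tan et al (2022b) allowed bandwidths between the order of the estimation error and its square root. Man et al (2024) developed algorithms for smoothed losses with group penalties. Lv and Wang (2026) studied group selection with a vanishing bandwidth under a minimum signal condition.

Our results go beyond these in three ways. First, the conditions behind (1) already give a smaller error, for every $\gamma$ from zero to the square root of that error. Second, without any sparsity assumption, we identify the squared error attainable at a vector $\beta$ as

$$
\mathcal R_n(\beta)=\frac1n+\sum_{g=1}^G\min\Big\{\|\beta_g\|_2^2,\ \frac{d_g+2\log(1+g/q_n)}{n}\Big\},\qquad q_n=\max\big(1,\#\{g:\|\beta_g\|_2^2>1/n\}\big). \tag{2}
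$$

One convex estimator attains (2), and no estimator improves on it over the vectors obtained from $\beta$ by shrinking groups or moving their signal to smaller groups. We are not aware of a characterization of this kind for grouped predictors, even under squared loss. Third, we prove that the square-root limit on $\gamma$ is necessary for a single fit and show how several fits remove it.

Several of our tools have precedents. Sums of minima like (2) go back to Donoho and Johnstone (1994), and penalties organized by dyadic levels appear in Birgé and Massart (2001). We localize to an intersection of two balls, as in Lecué and Mendelson (2018) and Alquier et al (2019). Our handling of sorted norms follows Bellec et al (2018). The correction in Section 3.1 is the gradient shift used by Jordan et al (2019) and, for distributed quantile regression, by Tan et al (2022a).

Section 2 presents the estimators with their upper and lower bounds. Section 3 discusses computation and the choice of $\gamma$. All proofs are in the supplemental material.

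### 1.1 Notation

The subvector of $u\in\mathbb R^{p+1}$ for group $g\in\{1,\dots,G\}$ is $u_g$. The intercept coordinate $u_0$ belongs to no group. We write $\|\cdot\|$ for the spectral norm, $\|V\|_{L^k}=(E|V|^k)^{1/k}$, and $\mathbb P_n$ for a sample average. Positive constants $c$ and $C$ may depend on $\tau$ and on the quantities $A,b,c_f,C_f,C_f',C_x,\phi_{\min},\phi_{\max}$ defined below, but on nothing else.

## 2 Method

Let $(y_i,x_i)$, $i\le n$, be independent copies of $(y,x)$, where $x$ contains an intercept and

$$
y=x^\top\beta^*+\epsilon,\qquad P(\epsilon<0\mid x)=\tau\in(0,1).
$$

Put $h_\gamma(v)=v^2/(2\gamma)$ for $|v|<\gamma$ and $h_\gamma(v)=|v|-\gamma/2$ otherwise. The loss is $\ell_\gamma(v)=[h_\gamma(v)+(2\tau-1)v]/2$, with derivative $\psi_\gamma$. At $\gamma=0$ it is the check loss, and we set $\psi_0(v)=\tau-I(v<0)$. For a penalty $\Omega$ the estimator is any

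$$
\hat\beta\in\operatorname*{argmin}_\beta\ \mathbb P_n\ell_\gamma(y-x^\top\beta)+\Omega(\beta). \tag{3}
$$

**Condition 1** There are positive constants $b,c_f,C_f,C_f'$ with $bC_f\ge1$ such that, for almost every $x$, the conditional law of $\epsilon$ has a density on $[-2b,2b]$ that is $C_f'$-Lipschitz and takes values in $[c_f,C_f]$.

**Condition 2** For some $C_x\ge1$, $\|x_g\|_2\le C_x\sqrt{d_g}$ almost surely for every $g$, and the following event has probability at least $1/2$:

$$
\mathcal E=\Big\{\|\mathbb P_nx_gx_g^\top\|\le C_x^2\max\big(1,d_g/\log(2G)\big)\text{ for all }g\Big\}.
$$

**Condition 3 (on a cone $\mathcal C$)** There are positive $\phi_{\min},\phi_{\max},M$ such that every $u\in\mathcal C$ satisfies

$$
\phi_{\min}\|u\|_2\le\|x^\top u\|_{L^2}\le\phi_{\max}\|u\|_2,\qquad E|x^\top u|^3\le M\|u\|_2\,E(x^\top u)^2 .
$$

After adjusting constants, these conditions follow from those of Sherwood and Li (2022). Their Condition 1, with its neighborhood uniform in $x$, gives ours. Their predictors are bounded, and their probability bound is empty unless all within-group Gram matrices are near the identity with probability above $3/4$. This gives Condition 2. Their Conditions 3 and 5 give Condition 3 on the cone used in Corollary 1, with $M$ of order $1/C_r$ in their notation. Our restrictions of the form $M\delta\le b$ correspond to their requirement that the error bound be below $C_r$.

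The value $M$ may grow with $n$, and the intercept direction shows that $M\ge1$. Throughout, $A_0=24C_0(C_x+\phi_{\max})$, where $C_0$ is the absolute constant of Lemma 2.

### 2.1 Weighted group lasso

Take positive weights with $w_g^2\ge\theta d_g$ for some $\theta\in[1,n]$. For a nonempty set $S$ of groups define

$$
\Omega_w(\beta)=\frac A{\sqrt n}\sum_{g=1}^Gw_g\|\beta_g\|_2,\qquad W=\sum_{g\in S}w_g^2,\qquad N_w=\sum_{g=1}^Ge^{-w_g^2},
$$

and let $\mathcal C_w(S)=\{u:\sum_{g\notin S}w_g\|u_g\|_2\le3\sum_{g\in S}w_g\|u_g\|_2\}$.

**Theorem 1** *Assume Conditions 1 and 2, and Condition 3 on $\mathcal C_w(S)$. Let $A\ge A_0\phi_{\max}/\phi_{\min}$ and $0\le\gamma\le b$, and let $\bar\beta$ be a fixed vector that vanishes on the groups outside $S$. Suppose that*

$$
N_w\le W,\qquad C_f'\gamma^2/6+C_f\|x^\top(\bar\beta-\beta^*)\|_{L^2}\le\sqrt{W/n}.
$$

*Put $\delta=20A\sqrt{W/n}/(c_f\phi_{\min}^2)$. If $M\delta\le b$, then with probability at least $1-\exp[-\min(W,\sqrt{n\theta})]$ the estimator (3) with penalty $\Omega_w$ satisfies $\|\hat\beta-\bar\beta\|_2\le\delta$.*

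The usual argument makes the penalty dominate the score of every group. The requirement $N_w\le W$ is weaker, and it allows the error to leave the cone. The proof shows that assumptions on the original cone still suffice.

In the next two corollaries $\bar\beta=\beta^*$, and $S$ consists of the $q$ active groups, of total size $d^*$. We keep Conditions 1–3 and the restrictions on $A$ and $M\delta$, and we allow any $\gamma\in[0,b]$ with $C_f'\gamma^2\le6\sqrt{W/n}$.

**Corollary 1** *Let $\theta^*$ be the smallest $\theta\ge1$ with $\sum_ge^{-\theta d_g}\le\theta d^*$. For $w_g^2=\theta d_g$ and $\theta^*\le\theta\le n$, with probability at least $1-\exp[-\min(\theta d^*,\sqrt{n\theta})]$,*

$$
\|\hat\beta-\beta^*\|_2\le C\sqrt{\theta d^*/n}.
$$

*Always $\theta^*\le\max\{1,\log(G/d^*)/d_1\}$. If $d_G\le d^*$, then $\theta^*d^*/n\le2\mathcal R_n(\beta)$ for some $\beta$ whose active groups have total size at most $d^*$.*

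This is the estimator of Sherwood and Li (2022) with $\lambda=A\sqrt{\theta/n}$, so both parts of (1) are improved. For example, with $d^*$ and $G$ fixed, $\gamma$ may have order $n^{-1/4}$ in place of $n^{-1}$. By Theorem 3 below, the last assertion shows that the rate at $\theta^*$ is minimax given $d^*$. Other weights give a bound that reflects which groups are active.

**Corollary 2** *For $w_g^2=d_g+2\log(1+g/q)$, with probability at least $1-\exp[-\min(W,\sqrt n)]$,*

$$
\|\hat\beta-\beta^*\|_2^2\le\frac Cn\Big[d^*+\sum_{g\in S}\log(1+g/q)\Big].
$$

### 2.2 Arbitrary coefficient vectors

The preceding weights use knowledge of the sparsity. To avoid this, cut the ordered list of groups into blocks $\mathcal G_k=\{g\le G:2^k\le g<2^{k+1}\}$, $0\le k\le\log_2G$. Let $\|\beta\|_{(k,j)}$ be the $j$th largest group norm in block $k$, and define

$$
\mu_{kj}=\sqrt{\log(2^{k+1}/j)},\qquad J_k(\beta)=\sum_{g\in\mathcal G_k}\sqrt{d_g}\|\beta_g\|_2+\sum_{j=1}^{|\mathcal G_k|}\mu_{kj}\|\beta\|_{(k,j)}.
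$$

Put $J=\sum_kJ_k$ and $\Omega_\sharp=AJ/\sqrt n$. This penalty is a seminorm, and it involves neither $\beta^*$ nor the error distribution.

**Theorem 2** *Assume Conditions 1 and 2, Condition 3 on $\mathbb R^{p+1}$, and $\log G\le n$. Let $A\ge A_0$, $0\le\gamma\le b$ and $1\le t\le\sqrt n$. For arbitrary $\beta^*\in\mathbb R^{p+1}$ put $e_n=\sqrt{\mathcal R_n(\beta^*)+t/n}$. If $M(e_n+\gamma^2)\le c$, then with probability at least $1-e^{-t}$ the estimator (3) with penalty $\Omega_\sharp$ satisfies*

$$
\|\hat\beta-\beta^*\|_2\le C(e_n+\gamma^2).
$$

Here Condition 3 is required in all directions, which is more than Theorem 1 asks. It concerns population moments only, so $p$ may still be far larger than $n$.

For a sparse vector, $n\mathcal R_n(\beta^*)\le1+d^*+2q\log(1+G/q)$, and the left side can be much smaller. Suppose there are $q$ singleton groups, all active, and the other groups are pairs. Then $n\mathcal R_n(\beta^*)\le4q$, whereas the upper bounds cited in Section 1 are at least of order $q\log(G/q)$ on this scale.

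To state the lower bound, write $\beta'\preceq\beta$ if there is an injection $\pi$ from the active groups of $\beta'$ into $\{1,\dots,G\}$ with $g\le\pi(g)$ and $\|\beta_g'\|_2\le\|\beta_{\pi(g)}\|_2$. The intercept of $\beta'$ is unrestricted.

**Theorem 3** *Suppose that every coordinate of $x$ has second moment at most $\phi^2$. Let $\epsilon$ be independent of $x$ and normal, with variance one and $\tau$th quantile zero. For every $\beta\in\mathbb R^{p+1}$ and every estimator $\tilde\beta$,*

$$
\sup_{\beta^*\preceq\beta}P_{\beta^*}\Big(\|\tilde\beta-\beta^*\|_2\ge\frac{\sqrt{\mathcal R_n(\beta)}}{20\phi}\Big)\ge\frac17 .
$$

Call a nonempty set $\Theta$ *hereditary* if $\beta\in\Theta$ and $\beta'\preceq\beta$ imply $\beta'\in\Theta$. A bound on the number of active groups, or on their total size, defines a hereditary set. So does $\sum_ga_g\|\beta_g\|_2^\nu\le1$ for any $\nu>0$ and any nondecreasing $a_g\ge0$, which includes group lasso balls and ellipsoids. Unions and intersections of hereditary sets are hereditary. Theorems 2 and 3 immediately give the following.

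**Corollary 3** *Let $\Theta$ be hereditary and $\rho^2=\sup_{\beta\in\Theta}\mathcal R_n(\beta)$. In the setting of Theorem 2, suppose that $\gamma\le n^{-1/4}$ and $M\sqrt{\rho^2+t/n}\le c$. At every $\beta^*\in\Theta$, the error of $\hat\beta$ is at most $C\sqrt{\rho^2+t/n}$ with probability at least $1-e^{-t}$. Under the errors of Theorem 3, every estimator has error at least $c\rho$ with probability at least $1/7$ at some $\beta^*\in\Theta$.*

## 3 Algorithm

For $\gamma>0$ and the penalty $\Omega_w$, the groupwise descent algorithm of Yang and Zou (2015) applies with weights $w_g$. For $\Omega_\sharp$ one can use proximal gradient descent. With step size $s$, the proximal map at $z$ leaves the intercept and the direction of each $z_g$ unchanged. The new group norms are found in two steps.

1. Replace $\|z_g\|_2$ by $(\|z_g\|_2-sA\sqrt{d_g/n})_+$.
2. Within each block, apply the sorted $\ell_1$ proximal map of Bogdan et al (2015) with weights $sA\mu_{kj}/\sqrt n$.

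This follows by completing the square, since the first part of $J_k$ is linear in the nonnegative group norms and the second part is nondecreasing in each of them.

### 3.1 Choice of tuning parameter $\gamma$

The derivative $\psi_\gamma$ has Lipschitz constant $1/(2\gamma)$, so the guaranteed step size of either algorithm is proportional to $\gamma$. Section 2 allows $\gamma^2$ to be as large as the statistical error. The next theorem shows that no equally smooth approximation allows more. Write $N=N_w$ for the penalty $\Omega_w$ and $N=0$ for $\Omega_\sharp$.

**Theorem 4** *Assume Condition 2, Condition 3 on $\mathbb R^{p+1}$, $\log G\le n$ and $A\ge A_0$. Let $0<\gamma\le1$ and $1\le t\le\sqrt n$, with $\gamma^2\ge C\sqrt{(N+t)/n}$. In (3), use either penalty and replace $\ell_\gamma$ by any convex loss $\ell$ whose derivative is $1/(2\gamma)$-Lipschitz, with limits $\tau-1$ at $-\infty$ and $\tau$ at $+\infty$. There is an error law, independent of $x$ and satisfying Condition 1 with constants depending only on $\tau$, such that at $\beta^*=0$*

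$$
P\big(\|\hat\beta-\beta^*\|_2\ge c\gamma^2\big)\ge1-2e^{-t}.
$$

Several fits avoid this limit. Take disjoint batches of sizes $n_j=\lfloor n/(2j^2)\rfloor$, $j\le K$. For $j=K,K-1,\dots,1$, let $\hat\beta^{(j)}$ minimize

$$
\frac1{n_j}\sum_{i\in\text{batch }j}\big[\ell_\gamma(y_i-x_i^\top\beta)-\chi_ix_i^\top\beta\big]+\frac A{\sqrt{n_j}}J(\beta). \tag{4}
$$

Here $\chi_i=0$ for $j=K$, and $\chi_i=(\psi_0-\psi_\gamma)(y_i-x_i^\top\hat\beta^{(j+1)})$ otherwise. Set $\hat\beta^{(j)}=0$ if no minimizer exists. The correction is linear in $\beta$, so it does not affect the step size.

**Theorem 5** *Assume Condition 1, Condition 2 for each batch, and Condition 3 on $\mathbb R^{p+1}$. Let $A\ge A_0$, $0\le\gamma\le b$, $t\ge1$ and $\max\{\log G,(t+K)^2\}\le n_K$, and define $e_n$ as in Theorem 2. If $M(K^2e_n+\gamma^2)\le c$, then with probability at least $1-e^{-t}$,*

$$
\|\hat\beta^{(1)}-\beta^*\|_2\le C(e_n+2^{-K}\gamma^2).
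$$

With $K=\lceil\log_2n\rceil$ the second term is negligible. For bounded $M$, a sufficiently small constant $\gamma$ then gives the optimal rate, at the price of the logarithmic factors in the sample size conditions.

## 4 Conclusion

The conditions of Sherwood and Li (2022) support a smaller error and much more smoothing than their theorem states. For well-conditioned designs, (2) is the optimal squared error at each coefficient vector, up to constants, and one convex estimator attains it. The worst-case cost of smoothing in a single fit has exact order $\gamma^2$. We have not optimized constants, and the requirement that the error be small relative to $1/M$ remains.

# Supplemental Material

## Proofs

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data, and let $E_\sigma$ denote expectation over them. We use four published inequalities. The first is from Theorem 2.1 of Bartlett et al (2005). The others are from Theorem 11.6, Theorem 6.10 and Corollary 3.2 of Boucheron et al (2013).

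* **(F1)** If $|f|\le B$ and $\operatorname{Var}f\le v^2$ for all $f$ in a class, then with probability at least $1-e^{-t}$,
$$\sup_f(Ef-\mathbb P_nf)\le4E\sup_f\mathbb P_n(\sigma f)+v\sqrt{2t/n}+3Bt/n.$$
* **(F2)** If each $\varphi_i$ is 1-Lipschitz and vanishes at zero, then $E_\sigma\sup_{a\in T}\sum_i\sigma_i\varphi_i(a_i)\le E_\sigma\sup_{a\in T}\sum_i\sigma_ia_i$ for bounded $T\subset\mathbb R^n$.
* **(F3)** A convex 1-Lipschitz function of $\sigma$ exceeds its mean by more than $v$ with probability at most $e^{-v^2/8}$.
* **(F4)** A function of $n$ independent variables that changes by at most $a$ when one variable changes has variance at most $na^2/4$.

Define $\mathcal B_R=\{u:\|u\|_2\le1,\ \Omega(u)\le R\}$ and $\omega(v)=\min(v^2,b|v|)$. The function $\sqrt\omega$ is 1-Lipschitz, and $\omega(v)\ge v^2-|v|^3/(4b)$. Condition 3 therefore gives

$$
E\omega(x^\top u)\ge\Big(1-\frac{M\|u\|_2}{4b}\Big)E(x^\top u)^2,\qquad u\in\mathcal C. \tag{5}
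$$

We write $\Phi(u)$ for the penalized objective at $\bar\beta+u$ minus its value at $\bar\beta$. It is convex and $\Phi(0)=0$. If $\Phi>0$ on the boundary of $r\mathcal B_R$, then $\Phi>0$ outside this set. In that case minimizers of the objective exist, and all lie within distance $r$ of $\bar\beta$.

### Results for proof of Theorem 1

Let $U$ be uniform on $[-1,1]$. Suppressing the dependence on $x$, put $F(v)=P(\epsilon<v\mid x)$, $F_\gamma(v)=E_UF(v+\gamma U)$ and $D=F_\gamma-F$. Since $\psi_\gamma(v)=E_U\psi_0(v-\gamma U)$,

$$
E[\psi_\gamma(\epsilon-v)\mid x]=\tau-F_\gamma(v),\qquad D(v)=E[(\psi_0-\psi_\gamma)(\epsilon-v)\mid x]\in[-\tfrac12,\tfrac12]. \tag{6}
$$

For a function $\chi=\chi(y,x)$ with $|\chi|\le1/2$, define

$$
L(v)=\ell_\gamma(y-x^\top\bar\beta-v)-\ell_\gamma(y-x^\top\bar\beta)-\chi v. \tag{7}
$$

**Lemma 1** *Under Condition 1, for $0\le\gamma\le b$ and all real $v$,*

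$$
E[L(v)\mid x]\ge\frac{c_f}2\omega(v)-|v|\big\{C_f|x^\top(\bar\beta-\beta^*)|+|D(0)-E(\chi\mid x)|\big\},
$$

$$
|D(0)|\le C_f'\gamma^2/6,\qquad|D(v)-D(0)|\le C_f'\gamma|v|/2+v^2/b^2 .
$$

*Proof.* Put $a=x^\top(\bar\beta-\beta^*)$ and $\Gamma(s)=F_\gamma(s)-F_\gamma(0)$. By (6),

$$
E[L(v)\mid x]=\int_0^v\Gamma(a+s)\,ds+v[D(0)-E(\chi\mid x)].
$$

The function $\Gamma$ is nondecreasing, with slope in $[c_f,C_f]$ on $[-b,b]$. Since $|\Gamma|\le1\le bC_f$, we have $|\Gamma(s)|\le C_f|s|$ everywhere. For $s\ge0$, treating $s\ge|a|$ and $s<|a|$ separately gives

$$
\Gamma(a+s)\ge\Gamma(s-|a|)\ge c_f\min(s,b)-C_f|a|.
$$

The last expression is also a lower bound for $-\Gamma(a-s)$. Integration proves the first claim.

The second claim follows from $|F(s)-\tau-F'(0)s|\le C_f's^2/2$, $EU=0$ and $EU^2=1/3$. For the third, $|D'|\le C_f'\gamma E|U|$ on $[-b,b]$, while $|D(v)-D(0)|\le1\le v^2/b^2$ for $|v|>b$. □

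**Lemma 2** *Assume Condition 2 and one of the following.*

*(a) $\Omega=\Omega_w$, $N=N_w$, and $\|x^\top u\|_{L^2}\le\phi$ on $\mathcal B_R$.*

*(b) $\Omega=\Omega_\sharp$, $N=0$, $\theta=1$, $\log G\le n$, and $\|x^\top u\|_{L^2}\le\phi\|u\|_2$ for all $u$.*

*Let $L(v)$ be any function of $(y,x,v)$ that is 2-Lipschitz in $v$ and vanishes at $v=0$. There is an absolute constant $C_0\ge1$ such that, for fixed $r,R>0$ and $1\le t\le\sqrt{n\theta}$, with probability at least $1-e^{-t}$,*

$$
\sup_{u\in r\mathcal B_R}(E-\mathbb P_n)L(x^\top u)\le C_0(C_x+\phi)\,r\Big(\frac RA+\sqrt{\frac{N+t}n}\Big).
$$

*Proof.* Put $Z=n^{-1/2}\sum_i\sigma_ix_i$. On $\mathcal B_R$ we have $|x^\top u|\le B:=1+C_xR\sqrt n/(A\sqrt\theta)$.

*Step 1: removing the event $\mathcal E$.* Suppose $|x^\top u|\le B'$ on a set $\mathcal U$. By (F4), the variable $E_\sigma\sup_{\mathcal U}Z^\top u$ has variance at most $B'^2$. A mean is within one standard deviation of any median, and $P(\mathcal E)\ge1/2$. Hence, if this variable is at most $a$ on $\mathcal E$, its expectation is at most $a+B'$.

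*Step 2: group scores.* Work on $\mathcal E$, and define

$$
s_g^2=\max\big(1,d_g/\log(2G)\big),\qquad\xi_g=(\|Z_g\|_2/C_x-\sqrt{d_g})_+/s_g .
$$

As a function of $\sigma$, $\|Z_g\|_2$ is convex and $C_xs_g$-Lipschitz, and its mean is at most $C_x\sqrt{d_g}$. By (F3), $P_\sigma(\xi_g>v)\le e^{-v^2/8}$, and integration gives $E_\sigma e^{\xi_g^2/16}\le2$. Jensen's inequality yields $E_\sigma\max_g\xi_g^2\le16\log(2G)$. Thus $Y=1+\max_g\xi_g/\sqrt{\log(2G)}$ satisfies

$$
E_\sigma Y\le5,\qquad\|Z_g\|_2\le C_x(Y\sqrt{d_g}+\xi_g). \tag{8}
$$

*Step 3: case (a).* For $u\in\mathcal B_R$, (8) and the Cauchy–Schwarz inequality give

$$
Z^\top u\le|Z_0|+C_x(Y+4)\frac{R\sqrt n}A+C_x\Big[\sum_g(\xi_g-4w_g)_+^2\Big]^{1/2}.
$$

Because $(\xi-4w)_+^2\le(\xi^2-16w^2)_+\le16e^{\xi^2/16-w^2-1}$, the sum has conditional expectation at most $12N$. Step 1 now gives

$$
E\sup_{\mathcal B_R}Z^\top u\le2+10C_xR\sqrt n/A+4C_x\sqrt N. \tag{9}
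$$

*Step 4: case (b).* Let $\mathcal U_k$ consist of the vectors supported on block $k$ with $J_k(u)\le1$, and put $V_k=\sup_{\mathcal U_k}Z^\top u$. On $\mathcal E$, the variable $T_k=2^{-k}\sum_{g\in\mathcal G_k}e^{\xi_g^2/16}$ has $E_\sigma T_k\le2$. The $j$th largest $\xi_g^2$ in the block is at most

$$
16\log(2^kT_k/j)\le16\mu_{kj}^2(1+2T_k).
$$

By (8) and rearrangement, $V_k\le C_x(Y+4\sqrt{1+2T_k})$, so $E_\sigma V_k\le14C_x$ on $\mathcal E$. Since $|x^\top u|\le C_x$ on $\mathcal U_k$, Step 1 gives $EV_k\le15C_x$.

Next we bound the maximum over $k$. Concavity of $j\log(2^{k+1}/j)$ on $[1,2^k]$ shows that $j\mu_{kj}^2\ge\mu_{k1}^2$. Hence $\sum_{i\le j}\mu_{ki}\ge\sqrt j\,\mu_{k1}$. If $v_1\ge v_2\ge\cdots$ are the group norms of $u\in\mathcal U_k$, followed by zero, then

$$
\|u\|_2\le\sum_j(v_j-v_{j+1})\sqrt j\le\frac1{\mu_{k1}}\sum_j\mu_{kj}v_j\le\frac1{\mu_{k1}}.
$$

Apply (F1) to the symmetric class $\{\sigma x^\top u:u\in\mathcal U_k\}$. With probability at least $1-e^{-s}$,

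$$
V_k\le60C_x+\phi\sqrt{2s}/\mu_{k1}+3C_xs/\sqrt n .
$$

Take $s=h+2\log(k+2)$ with $h\ge0$. We have $\log(k+2)\le\min(\mu_{k1}^2,2\sqrt n)$ and $\sum_k(k+2)^{-2}<1$. So, for an absolute constant $C'$, the bound $\max_kV_k\le C'(C_x+\phi)(1+h)$ holds with probability at least $1-e^{-h}$. Integrating, and using $Z^\top u\le|Z_0u_0|+J(u)\max_kV_k$, we obtain

$$
E\sup_{\mathcal B_R}Z^\top u\le1+2C'(C_x+\phi)R\sqrt n/A. \tag{10}
$$

*Step 5: conclusion.* By (F1) and (F2), with probability at least $1-e^{-t}$ the supremum in the lemma is at most

$$
2r\Big[4n^{-1/2}E\sup_{\mathcal B_R}Z^\top u+\phi\sqrt{2t/n}+3Bt/n\Big].
$$

Since $t\le\sqrt{n\theta}\le n$, we have $Bt/n\le\sqrt{t/n}+C_xR/A$. Substituting (9) or (10) finishes the proof. □

### Proof of Theorem 1

Put $\varrho=\sqrt{W/n}$, $R=3A\varrho$ and $\alpha=\phi_{\min}/(4\phi_{\max})\le1/4$. Write $|u|_T=\sum_{g\in T}w_g\|u_g\|_2$, so that $|u|_S\le\sqrt W\|u\|_2$.

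We first construct a perturbation that moves a vector toward the cone. Given $u$ and $h>0$, let $z=z(u,h)$ be supported on $S$, with $z_g$ of length $hw_g/\sqrt W$ in the direction of $u_g$. Any direction may be used when $u_g=0$. Then

$$
z\in\mathcal C_w(S),\qquad\|z\|_2=h,\qquad|u+z|_S=|u|_S+h\sqrt W,\qquad\|u+z\|_2\ge\|u\|_2 .
$$

If $u\in\mathcal B_R$, then $|u|_{S^c}\le3\sqrt W$, so $u+z(u,1)\in\mathcal C_w(S)$. The triangle inequality gives $\|x^\top u\|_{L^2}\le3\phi_{\max}$.

Apply Lemmas 1 and 2 to (7), with $\chi=0$, $r=\delta$, $\phi=3\phi_{\max}$ and $t=\min(W,\sqrt{n\theta})$. On $\delta\mathcal B_R$ the bias term is at most $3\phi_{\max}\delta\varrho$. With the stated probability the stochastic term is at most $14C_0(C_x+\phi_{\max})\delta\varrho$. Their sum is less than $3\alpha A\delta\varrho$, because $3\alpha A\ge18C_0(C_x+\phi_{\max})$. Hence, on $\delta\mathcal B_R$,

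$$
\Phi(u)>\frac{c_f}2E\omega(x^\top u)+\frac A{\sqrt n}\big(|u|_{S^c}-|u|_S\big)-3\alpha A\delta\varrho. \tag{11}
$$

Let $u$ be a boundary point and $z=z(u,\alpha\delta)$. There are three cases.

1. If $\Omega_w(u)=R\delta$, then $|u|_{S^c}-|u|_S\ge3\delta\sqrt W-2\delta\sqrt W$. The second term of (11) is at least $A\delta\varrho$.
2. If $\|u\|_2=\delta$ and $u+z\notin\mathcal C_w(S)$, then $|u|_{S^c}>3|u|_S+3\alpha\delta\sqrt W$. The second term is at least $3\alpha A\delta\varrho$.
3. If $\|u\|_2=\delta$ and $u+z\in\mathcal C_w(S)$, then $\delta\le\|u+z\|_2\le2\delta$, and (5) gives $E\omega(x^\top(u+z))\ge\phi_{\min}^2\delta^2/2$. Since $\sqrt\omega$ is 1-Lipschitz and $\|x^\top z\|_{L^2}\le\phi_{\min}\delta/4$,
$$E\omega(x^\top u)\ge(2^{-1/2}-1/4)^2\phi_{\min}^2\delta^2\ge\phi_{\min}^2\delta^2/5 .$$
The first term of (11) is at least $2A\delta\varrho$, and the second is at least $-A\delta\varrho$.

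As $3\alpha<1$, we have $\Phi(u)>0$ in every case. □

### Proof of Corollaries 1 and 2

In Corollary 1, the inequality $N_w\le W$ holds for all $\theta\ge\theta^*$ by monotonicity. The upper bound on $\theta^*$ follows from $\sum_ge^{-\theta d_g}\le Ge^{-\theta d_1}$.

For the last assertion, if $\theta^*=1$, take large coefficients on $S$. Otherwise $\sum_jG_je^{-\theta^*j}=\theta^*d^*$, where $G_j$ counts the groups of size $j$. Since $\sum_{j\ge1}e^{-j}<1$, some $j\le d_G\le d^*$ has $G_j\ge d^*e^{(\theta^*-1)j}$. Put large coefficients on the last $k=\lfloor d^*/j\rfloor$ groups of size $j$. Their labels satisfy $1+g/k\ge G_j/k\ge e^{(\theta^*-1)j}$. Therefore $n\mathcal R_n(\beta)\ge kj(2\theta^*-1)\ge\theta^*d^*/2$.

In Corollary 2, take $\theta=1$ and note that $N_w\le\sum_{g\ge1}(1+g/q)^{-2}\le q\le W$. □

### Results for proof of Theorem 2

Write $\mathcal R=\mathcal R_n(\beta^*)$, and now let

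$$
S=\{g:n\|\beta_g^*\|_2^2>d_g+2\log(1+g/q_n)\}.
$$

This set may be empty. Let $\bar\beta$ agree with $\beta^*$ on $S$ and the intercept, and vanish elsewhere. From (2),

$$
\|\bar\beta-\beta^*\|_2^2\le\mathcal R,\qquad\sum_{g\in S}[d_g+2\log(1+g/q_n)]\le n\mathcal R,\qquad q_n\le n\mathcal R. \tag{12}
$$

**Lemma 3** *For all $u$, $J(\bar\beta+u)-J(\bar\beta)\ge J(u)-6\sqrt{n\mathcal R}\,\|u\|_2$.*

*Proof.* Let $m_k=|S\cap\mathcal G_k|$. The sorted part of $J_k$ is a maximum over assignments of its weights to the groups. Assign the $m_k$ largest weights to the groups in $S$, in decreasing order of $\|\bar\beta_g\|_2$. Assign the others to the remaining groups, in decreasing order of $\|u_g\|_2$. This shows that the increment of the sorted part is at least

$$
\sum_{j>m_k}\mu_{kj}\|u\|_{(k,j)}-\sum_{j\le m_k}\mu_{kj}\|u\|_{(k,j)}.
$$

Treat the unsorted part by the triangle inequality, sum over $k$, and use Cauchy–Schwarz to get

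$$
J(\bar\beta+u)-J(\bar\beta)\ge J(u)-2\Big[\Big(\sum_{g\in S}d_g\Big)^{1/2}+Q^{1/2}\Big]\|u\|_2,\qquad Q=\sum_k\sum_{j\le m_k}\mu_{kj}^2 .
$$

It remains to prove $Q\le4n\mathcal R$. Put $a_k=2^k/q_n$ and $p_k=a_k/(1+a_k)^2$. Then $\sum_kp_k\le\sum_k\min(a_k,1/a_k)\le4$. For $m_k\ge1$, the inequalities $m!\ge(m/e)^m$ and $\log v\le v/e$ give

$$
\sum_{j\le m_k}\mu_{kj}^2\le m_k\log\Big[2e(1+a_k)^2\frac{q_np_k}{m_k}\Big]\le m_k\log(2e)+2m_k\log(1+a_k)+q_np_k/e .
$$

Since $a_k\le g/q_n$ on $\mathcal G_k$, summing and using (12) yields $Q\le[\log(2e)+4/e]\,n\mathcal R\le4n\mathcal R$. □

**Lemma 4** *Consider a sample of size $m\le n$ for which Condition 2 holds and $\log G\le m$. Assume Condition 1, Condition 3 on $\mathbb R^{p+1}$, $A\ge A_0$, $0\le\gamma\le b$ and $1\le t\le\sqrt m$. Let $\chi$ be a fixed function with $|\chi|\le1/2$ and*

$$
E\big[|D(0)-E(\chi\mid x)|\,|x^\top u|\big]\le\eta\|u\|_2\quad\text{for all }u.
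$$

*Put $\delta=C_1[\sqrt{(n\mathcal R+t)/m}+\eta]$ for a sufficiently large constant $C_1$. If $M\delta\le b$, then with probability at least $1-e^{-t}$ the function $\mathbb P_m[\ell_\gamma(y-x^\top\beta)-\chi x^\top\beta]+AJ(\beta)/\sqrt m$ has minimizers, and all lie within distance $\delta$ of $\beta^*$.*

*Proof.* Let $\Omega=AJ/\sqrt m$ and

$$
\zeta=(6A+C_f\phi_{\max}^2)\sqrt{(n\mathcal R+t)/m}+\eta,\qquad R=2\zeta,\qquad r=\frac{6\zeta}{c_f\phi_{\min}^2}.
$$

Choose $C_1$ so that $r+\sqrt{\mathcal R}\le\delta$. By Lemma 2(b), with probability at least $1-e^{-t}$ the stochastic term on $r\mathcal B_R$ is at most $r(R+A\sqrt{t/m})/24<\zeta r$. By Lemmas 1 and 3 and (12), the bias and the negative part of the penalty increment total at most $\zeta r$. Hence, on $r\mathcal B_R$,

$$
\Phi(u)>\frac{c_f}2E\omega(x^\top u)+\Omega(u)-2\zeta r .
$$

The right side is nonnegative if $\Omega(u)=Rr$. If $\|u\|_2=r$, then (5) makes its first term at least $3c_f\phi_{\min}^2r^2/8=9\zeta r/4$. So $\Phi>0$ on the boundary. All minimizers are therefore within $r$ of $\bar\beta$, and within $\delta$ of $\beta^*$. □

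### Proof of Theorem 2

Apply Lemma 4 with $m=n$ and $\chi=0$. By Lemma 1 we may take $\eta=\phi_{\max}C_f'\gamma^2/6$. □

### Proof of Theorem 3

We combine the arguments of Assouad and Fano. Let $\mathcal J_1,\mathcal J_2,\dots$ be disjoint nonempty sets of coordinates. Put $N_j=2|\mathcal J_j|$, and choose amplitudes with

$$
0<a_j^2\le\frac{\log N_j}{4n\phi^2}. \tag{13}
$$

Draw $\beta^*$ by selecting one coordinate and one sign uniformly in each $\mathcal J_j$, independently over $j$. The selected coordinate equals $\pm a_j$, and all other coordinates are zero. We claim that, under this prior,

$$
P\Big(\|\tilde\beta-\beta^*\|_2^2\ge\frac1{16}\sum_ja_j^2\Big)\ge\frac17. \tag{14}
$$

Decode the $j$th choice by the candidate nearest to $\tilde\beta$ on $\mathcal J_j$, and condition on all other choices. Compare the joint law of the $j$th choice and the data with the law under which the data are generated with zeros on $\mathcal J_j$. The Kullback–Leibler divergence is at most $na_j^2\phi^2/2\le(\log N_j)/8$. Under the second law the decoder succeeds with probability $1/N_j$. By data processing, its success probability $s$ under the first law satisfies $\operatorname{kl}(s,1/N_j)\le(\log N_j)/8$, where $\operatorname{kl}$ is the Bernoulli divergence.

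Now $\operatorname{kl}(3/4,1/2)>(\log2)/8$, and for $N_j\ge4$,

$$
\operatorname{kl}(3/4,1/N_j)\ge\tfrac34\log N_j-\log2\ge\tfrac14\log N_j .
$$

Thus $s<3/4$. The fraction of $\sum_ja_j^2$ contributed by wrongly decoded sets has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Distinct candidates are at least $\sqrt2a_j$ apart, so a wrong decoding contributes at least $a_j^2/2$ to the squared error. This proves (14).

We use two priors. Note that $\phi\ge1$ because of the intercept. For the first prior, every coordinate is its own set. Its squared amplitude is $\min(\|\beta_g\|_2^2/d_g,1/n)/(8\phi^2)$ in group $g$, and $1/(8n\phi^2)$ for the intercept. Coordinates with zero amplitude are omitted. Then (13) holds, every draw satisfies $\beta^*\preceq\beta$, and

$$
\sum_ja_j^2=\frac{\mathcal R'}{8\phi^2},\qquad\mathcal R'=\frac1n+\sum_g\min(\|\beta_g\|_2^2,d_g/n).
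$$

If no group has $\|\beta_g\|_2^2>1/n$, then $\mathcal R'=\mathcal R_n(\beta)$ and we are done. Otherwise list these groups as $s_1<\dots<s_{q_n}$. The sets

$$
I_j=\{1\le g\le s_j:g\equiv j\ (\mathrm{mod}\ q_n)\},\qquad j\le q_n,
$$

are disjoint, and $|I_j|\ge\max(1,\lfloor s_j/q_n\rfloor)$. For the second prior, let $\mathcal J_j$ contain the first coordinate of each group in $I_j$. Then $N_j^2\ge1+s_j/q_n$, so (13) holds for

$$
a_j^2=\frac1{16\phi^2}\min\Big\{\|\beta_{s_j}\|_2^2,\ \frac{2\log(1+s_j/q_n)}n\Big\}.
$$

Mapping the selected group in $I_j$ to $s_j$ shows that $\beta^*\preceq\beta$.

Write the sum of these squared amplitudes as $\mathcal R''/(16\phi^2)$. Since $\mathcal R_n(\beta)\le\mathcal R'+\mathcal R''$, one of the two priors has $\sum_ja_j^2\ge\mathcal R_n(\beta)/(24\phi^2)$. The theorem follows from (14) and $16\cdot24<20^2$. □

### Proof of Theorem 4

The function $\ell'+1-\tau$ is the distribution function of a variable $T$ with density at most $1/(2\gamma)$. Hence $P(|T|<\gamma/2)\le1/2$, and we can choose $H\ge2$ with $P(\gamma/2\le|T|\le H)\ge1/4$.

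Let $f_0$ be the normal density of Theorem 3, $\kappa=\frac12\min_{[-2,2]}f_0$, and $\Delta(s)=(1-|s|)_+$. Define

$$
f_\pm(s)=f_0(s)-\kappa\Delta(s\pm1)+\kappa\Delta(s\pm(H+1)).
$$

Both are densities with $\tau$th quantile zero. They are 1-Lipschitz, bounded by one, and at least $\kappa$ on $[-2,2]$. So Condition 1 holds with $b=C_f=C_f'=1$ and $c_f=\kappa$.

Their distribution functions satisfy $F_+\ge F_-$ everywhere, and $F_+(s)-F_-(s)\ge\kappa\min(s^2,1)/2$ for $|s|\le H$. Thus $E(F_+-F_-)(T)\ge\kappa\gamma^2/32$. For one of the two laws, the 1-Lipschitz function

$$
m(v)=-E\ell'(\epsilon-v)=EF_\pm(T+v)-\tau
$$

has $\mu:=|m(0)|\ge\kappa\gamma^2/64$. Use this law, and take $\bar\beta=\beta^*=0$.

Let $u^\circ$ have intercept $-m(0)$ and all other coordinates zero. It has no penalty, and $E\Phi(u^\circ)=\int_0^{-m(0)}m(v)\,dv\le-\mu^2/2$. The summands of $\Phi(u^\circ)$ are bounded by $\mu$ in absolute value. By Hoeffding's inequality and the assumed lower bound on $\gamma^2$, with probability at least $1-e^{-t}$,

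$$
\Phi(u^\circ)\le-\mu^2/2+\mu\sqrt{2t/n}\le-\mu^2/4 .
$$

Next apply Lemma 2 to $L(v)=-\ell'(\epsilon)v$, with $r=1$ and $R=2\mu\phi_{\max}$. If $C$ is large enough, then with probability at least $1-e^{-t}$,

$$
\sup_{u\in\mathcal B_R}\mathbb P_n[\ell'(\epsilon)x^\top u]\le\mu\phi_{\max}+\frac R{24}+\frac{A_0}{24}\sqrt{\frac{N+t}n}\le R .
$$

By homogeneity, $\mathbb P_n[\ell'(\epsilon)x^\top u]\le\max\{R\|u\|_2,\Omega(u)\}$ for all $u$. Convexity of $\ell$ then gives $\Phi(u)\ge-R\|u\|_2$. On both events, a minimizer satisfies $-R\|\hat\beta\|_2\le\Phi(u^\circ)\le-\mu^2/4$. Hence $\|\hat\beta\|_2\ge\mu/(8\phi_{\max})\ge c\gamma^2$. □

### Proof of Theorem 5

At stage $j$ we apply Lemma 4 conditionally on the batches already used, with $m=n_j$ and with $t+j$ in place of $t$. Since $n_j\ge n/(4j^2)$,

$$
\sqrt{(n\mathcal R+t+j)/n_j}\le2j\sqrt{1+j}\,e_n\le3j^2e_n .
$$

Let $C_2=C_1\max(3,\phi_{\max}C_f'/6)$, and define

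$$
r_K=C_2(K^2e_n+\gamma^2),\qquad r_j=C_2j^2e_n+r_{j+1}/2\quad(j<K).
$$

By induction $r_j\le2r_K$, so $Mr_j\le2C_2c\le b$ for small $c$. As in the proof of Theorem 2, stage $K$ has error at most $r_K$ outside an event of probability $e^{-t-K}$.

Suppose that $v=\hat\beta^{(j+1)}-\beta^*$ has norm at most $r_{j+1}$. By (6), the correction at stage $j$ satisfies $E(\chi\mid x)=D(x^\top v)$. Condition 3 gives $\|x^\top u\|_{L^3}^3\le M\phi_{\max}^2\|u\|_2^3$. Lemma 1 and Hölder's inequality therefore allow

$$
\eta=\phi_{\max}^2\big(C_f'\gamma/2+Mr_{j+1}/b^2\big)r_{j+1}.
$$

Because $\gamma^2\le c$ and $Mr_{j+1}\le2C_2c$, we have $C_1\eta\le r_{j+1}/2$ for small $c$. Lemma 4 then bounds the error at stage $j$ by $r_j$, outside an event of conditional probability $e^{-t-j}$.

The failure probabilities sum to less than $e^{-t}$. Finally, $\sum_{j\ge1}j^22^{1-j}=12$, so $r_1\le C_2(12e_n+2^{1-K}\gamma^2)$. □
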